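# On the Price of Sampling Diversity When LLM Answers Are Chosen by Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling a large language model (LLM) under many prompts can help when a verifier picks the answer. We ask how far this benefit extends to rules that see only the final answers and the index of the prompt behind each one. We first show **why** it does not extend. We construct $m$ prompts with identical scaling curves, each having the correct answer as its mode on every question. At small target error, mixing them divides the Best-of-$N$ budget by $\Theta(m)$ and multiplies the majority-voting budget by $\Theta(m)$.

We then determine the worst-case price up to universal constants. Suppose that prompts are drawn uniformly from a pool of $m$, that each favors the correct answer by a square-root margin of at least $\gamma\le 1/5$, that there are at least $1/\gamma$ possible answers, and that the target error is $\delta\le\gamma/8$. Compared with a single prompt, majority voting needs $\min\{m,\gamma^{-1/2}\}$ times as many samples. The best possible rule needs $\min\{1+(m/\log(1/\delta))^{1/3},\gamma^{-1/2}\}$ times as many, and summing the square roots of the per-prompt counts attains this. Finally, we characterize **when** the price can be avoided, in terms of the number of answers, the pool size and adaptive sampling.

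## 1 Introduction

Repeated sampling improves the accuracy of an LLM without retraining it, and varying the prompt broadens the set of answers that it explores. T. Wang et al. (2025) analyze this practice through two hypotheses. *Dispersion* asks that prompts differ in their chance of success, and *fidelity* asks that no prompt be much worse than a reference. From these they derive a gain for Best-of-$N$ selection.

They also observe that majority voting need not share the gain, because a perturbation may cost the correct answer its position as the mode. Their Appendix B.5.3 informally suggests that fidelity with parameter $\epsilon$ limits the inflation of the voting error to a factor $1+\epsilon$.

This leaves open whether stronger fidelity, or a better voting rule, would extend the guarantee to selection without a verifier. If every prompt has the correct answer as its mode, then so does their mixture, and the failure they describe cannot occur. Table 1 shows a second failure, which concerns the speed of convergence. That speed is governed by the margin $(\sqrt p-\sqrt q)^2$, where $p$ and $q$ are the probabilities of the correct answer and its strongest rival (Feng et al., 2026). A mixture can have a much smaller margin than every one of its components.

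| Sampling strategy | Correct answer | Strongest rival | Margin |
|---|---|---|---|
| Concentrated prompt | 0.5700 | 0.4300 | 0.0098 |
| Diffuse prompt | 0.0121 | 0.0001 | 0.0100 |
| 1 concentrated and 19 diffuse, mixed | 0.0400 | 0.0216 | **0.0028** |

*Table 1: **Mixing loses margin.** In this constructed example, a diffuse prompt gives probability 0.0001 to each wrong answer.*

We determine how large this effect can be, both for majority voting and for every other rule that uses the same data. Our contributions are as follows.

★ We give a benchmark satisfying dispersion and exact fidelity ($\epsilon=0$) on which, at small target error, diversity speeds up Best-of-$N$ and slows down voting by the same factor $\Theta(m)$ (Theorem 3.3).

★ We compute the worst margin of a mixture exactly. If all components have margin at least $\gamma\le1/5$, it is $4\gamma^{3/2}/(\sqrt{2-\gamma}+3\sqrt\gamma)$ (Theorem 4.1).

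★ When every prompt has margin at least $\gamma$, we prove a lower bound for all rules based on answers and prompt indices. *Square-root voting* matches it up to constants at small target error. The price of the optimal rule grows as the cube root of the pool size, and that of majority voting grows linearly, until each saturates (Theorem 3.4).

★ We show that adaptive prompt choice and early stopping cannot remove the price when the number of uses of each prompt is limited (Theorem 5.1).

## 2 Preliminaries

**Task Description.** A question has $K\ge2$ possible answers $\{1,\dots,K\}$, of which one, $y^*$, is correct. A *pool* consists of $m$ prompts, and prompt $i$ induces an unknown answer distribution $p_i$. A *benchmark* is a distribution over questions. Errors on a benchmark are averaged over its questions.

**Diversified Sampling.** As in T. Wang et al. (2025), attempts are independent. Attempt $t\le N$ draws $\xi_t$ uniformly from $\{1,\dots,m\}$ and then draws $s_t\sim p_{\xi_t}$. All decoding randomness is absorbed into the $p_i$. The answers are thus i.i.d. from $\bar p=\frac1m\sum_i p_i$. We write $c_i(y)$ for the number of attempts with $\xi_t=i$ and $s_t=y$.

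**Selection.** Best-of-$N$ uses a perfect verifier and succeeds if some $s_t=y^*$. A *rule* is any map, possibly randomized, from $(\xi_t,s_t)_{t\le N}$ to an answer. A rule is *pooled* if it ignores the $\xi_t$. Majority voting (X. Wang et al., 2023) is the pooled rule that maximizes $\sum_i c_i(y)$. Ties may be broken arbitrarily.

## 3 Why Faithful Diversity Slows Voting: A Minimax Perspective

This section states the separation and the main theorem. All proofs are in Appendix A.

**Setting.** The margin of an answer distribution is
$$
\operatorname{mar}(p)=\min_{y\ne y^*}\Big(\sqrt{p(y^*)}-\sqrt{p(y)}\Big)_+^2 .
$$
Throughout, $0<\gamma\le 1/5$, the target error is $\delta$, and
$$
\kappa=\min\{K,1/\gamma\},\qquad L=\log(1/\delta).
$$
The symbols $\asymp$, $O$ and $\Theta$ hide only universal constants.

**Hypotheses.** In our notation, the hypotheses of T. Wang et al. (2025) read as follows. *Dispersion* with constant $\hat\mu_1$ requires that, on each solvable question, the mean absolute deviation of $\log(1-p_\xi(y^*))$ over $\xi$ is at least $\hat\mu_1$. *Fidelity* with constant $\epsilon$ requires that, for all $N$, each prompt's Best-of-$N$ error on the benchmark is at most $1+\epsilon$ times that of a reference prompt. For voting we use the following condition.

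**Hypothesis 3.1 (Margin fidelity).** Every prompt satisfies $\operatorname{mar}(p_i)\ge\gamma$. We call such a pool *$\gamma$-faithful*.

*Remark 3.2 (Intuition for Hypothesis 3.1).* The hypothesis excludes misleading prompts. Any one prompt would suffice for voting, so any additional cost is due to mixing. That cost is incurred, for example, when samples are generated for coverage and later aggregated without a verifier. The hypothesis gives $p_i(y^*)\ge\gamma$ and $p_i(y^*)\ge1/K$, hence $p_i(y^*)\ge1/\kappa$.

**Main results.** The first result shows that all three hypotheses together do not protect voting.

**Theorem 3.3 (Opposite effects of the same diversity).** *For every $m\ge2$ there is a benchmark with $K=4m^2$ answers and a pool of $m$ prompts with the following properties.*

1. *The pool is $\gamma$-faithful on every question, with $\gamma=1/(4m^2)$. All prompts have the same Best-of-$N$ curve and the same majority-voting curve. Fidelity holds with $\epsilon=0$, and dispersion holds with $\hat\mu_1=0.4/m$.*
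2. *For $\delta\le1/(32m^2)$, the smallest budgets that give error at most $\delta$ are:*

| | Best-of-$N$ | Majority voting |
|---|---|---|
| Any single prompt | $\Theta(m^2L)$ | $\Theta(m^2L)$ |
| Diversified sampling | $\Theta(mL)$ | $\Theta(m^3L)$ |

*The lower bound of order $m^3L$ holds for every pooled rule.*

For large $m$, the proof shows that the ratio of the diversified voting error to the single-prompt voting error grows exponentially in $N$. No factor depending only on $\epsilon$ can therefore bound it.

The second result covers all faithful pools and all rules. Let $N_{\rm maj}$ be the smallest $N$ at which majority voting has error at most $\delta$ on every $\gamma$-faithful pool with $m$ prompts and $K$ answers, for every $y^*$. Let $N_{\rm opt}$ be the smallest $N$ at which some rule achieves this. The rule may depend on $m,K,\gamma$ and $\delta$.

**Theorem 3.4 (The price of diversity).** *For all $m\ge1$, $K\ge2$, $\gamma\le1/5$ and $\delta\le1/(8\kappa)$,*
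$$
N_{\rm maj}\asymp\frac L\gamma\,\min\{m,\sqrt\kappa\},
\qquad
N_{\rm opt}\asymp\frac L\gamma\,\min\Big\{1+\Big(\frac{m\kappa\gamma}{L}\Big)^{1/3},\ \sqrt\kappa\Big\}.
$$
*No pooled rule improves on the order of $N_{\rm maj}$. The order of $N_{\rm opt}$ is attained by* square-root voting,
$$
\hat y=\arg\max_y\ \sum_{i=1}^m\sqrt{c_i(y)} .
$$

A single prompt costs $\Theta(L/\gamma)$. We call the remaining factor the *price* of diversity. For open-ended questions, where $K\ge1/\gamma$, we have $\kappa\gamma=1$, and the prices are those given in the abstract.

> *The Best-of-$N$ guarantee has no counterpart for these rules. Faithful diversity can raise the required budget polynomially. Recording which prompt produced each answer reduces the dependence on the pool size from linear to a cube root, and no rule reduces it further.*

## 4 Towards Optimal Aggregation of Diversified Samples

We first describe how pooling loses margin. This description suggests the optimal rule.

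### 4.1 Patterns of Margin Loss

Compare $y^*$ with a rival at margin $\gamma$. A prompt with success probability $p$ contributes a mean of order $\sqrt{\gamma p}$ to their vote difference, and a variance of order $p$. As $p$ increases, the variance grows faster than the mean. A few concentrated prompts can therefore supply nearly all of the noise while adding only a constant factor to the signal.

**Theorem 4.1 (Margin of a mixture).** *For a $\gamma$-faithful pool, let $G=\bar p(y^*)/\min_i p_i(y^*)$. Then*
$$
\operatorname{mar}(\bar p)\ \ge\ \frac{\gamma}{4\min\{m,\sqrt\kappa,G\}} .
$$
*Moreover, over all $m$, all $K$ and all $\gamma$-faithful pools,*
$$
\inf\operatorname{mar}(\bar p)=\frac{4\gamma^{3/2}}{\sqrt{2-\gamma}+3\sqrt\gamma}.
$$

**Coverage–Margin Principle.** The quantity $G$ is the factor by which mixing raises the success probability over that of the weakest prompt. By Theorem 4.1, the margin can fall far below $\gamma$ only when $G$ is large. This explains why the same pool produces both effects in Theorem 3.3.

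**Proposition 4.2 (Pooled rules).** *Let $\rho=\min\{m,\sqrt\kappa\}$. On every $\gamma$-faithful pool, majority voting has error at most $9\kappa\,e^{-N\gamma/(4\rho)}$. Every pooled rule has error at least $\frac14e^{-190N\gamma/\rho}$ on some $\gamma$-faithful pool.*

### 4.2 Square-Root Voting

The square root of a binomial count has bounded variance. Taking square roots within each prompt therefore caps the noise of a concentrated prompt. It leaves unchanged the counts of 0 and 1 that diffuse prompts typically produce. The resulting error exponent is
$$
I_N=N\gamma\,\min\Bigg\{1,\sqrt{\frac{\max\{1,N/m\}}{\kappa}}\Bigg\}.
$$

**Theorem 4.3 (Upper bound).** *On every $\gamma$-faithful pool, square-root voting has error at most $3\kappa(1+3I_N)\,e^{-I_N/50}$. The same bound holds if $m$ divides $N$ and each prompt is used exactly $N/m$ times.*

**Theorem 4.4 (Lower bound).** *Every rule has error at least $\frac14e^{-9000\,I_N}$ on some $\gamma$-faithful pool.*

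The idea of the lower bound is that a rule can discount only the noisy prompts that it recognizes. Suppose each prompt is used about $k$ times. We give the noisy prompts a success probability of order $1/k$. When such a prompt produces a contending answer, it typically does so only once, as a diffuse prompt would. Its vote then looks like the more reliable vote of a diffuse prompt.

## 5 When the Price Can Be Avoided

The first two conditions below follow from Theorem 3.4 and assume $\delta\le1/(8\kappa)$. The third needs a separate argument.

**Condition-I: Varying the Number of Answers.** The price of majority voting is $O(\sqrt K)$, so it is bounded on multiple-choice tasks with a fixed number of options. For $K=2$ the margin is a nondecreasing function of $p(y^*)$, so $\operatorname{mar}(\bar p)\ge\gamma$. The effect is thus absent from binary models of voting.

**Condition-II: Varying the Pool Size.** Square-root voting pays a constant price when $m\le L/(\kappa\gamma)$. When $m\ge L\sqrt\kappa/\gamma$, the best price is of order $\sqrt\kappa$, and majority voting attains it. Between these regimes the two rules can differ polynomially. For $K\ge1/\gamma$, $m=\lceil\gamma^{-1/2}\rceil$ and $\delta=\gamma/8$, majority voting needs $\gamma^{-3/2}$ samples and square-root voting needs $\gamma^{-7/6}$, up to logarithmic factors.

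**Condition-III: Adaptive Sampling.** Now let a procedure choose each prompt from the answers seen so far, and stop whenever it wishes. It must use each prompt at most $k$ times. Without such a limit it could simply decline to diversify.

**Theorem 5.1 (Adaptivity does not remove the price).** *Suppose such a procedure has error at most $\delta<1/4$ on every $\gamma$-faithful pool with $m$ prompts and $K$ answers. Then on some such pool its expected number of attempts is at least*
$$
\frac{\log(1/(4\delta))}{1800\,\gamma}\,\max\Big\{1,\sqrt{\kappa/k}\Big\}.
$$

For $k\le\kappa$, $\delta\le1/(8\kappa)$ and a large enough pool, Theorem 4.3 attains this order without adaptivity, by using a subset of the prompts $k$ times each. The case $k=1$ corresponds to spending one attempt on each generated idea, as in the Single and Dual variants of T. Wang et al. (2025).

> *In the worst case, matching the efficiency of a single prompt requires being able to use a prompt on the order of $\kappa$ times.*

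## 6 Additional Related Work

For a single answer distribution, Huang et al. (2025) show that self-consistency needs on the order of $\Delta^{-2}$ samples in the worst case, where $\Delta$ is the gap between the two largest probabilities. Feng et al. (2026) give the sharper description by the square-root margin, which we adopt. A $\gamma$-faithful mixture has $\Delta\ge\gamma$, so these results place its worst-case cost between $\gamma^{-1}$ and $\gamma^{-2}$, up to logarithms. Theorem 3.4 shows that the exponent is $3/2$ for large $m$ and $K$, and gives the dependence on both. The upper bound in Proposition 4.2 combines Theorem 4.1 with the standard Chernoff argument and with grouping of unlikely answers, an idea that Feng et al. also use.

Nitarach (2026) reports that prompt mixing did not improve voting on competition mathematics, and attributes this to weaker prompts and already low correlation. Yu et al. (2026) study prompt diversity through correlations of binary correctness. Ai et al. (2025) and Zhang and Amini (2026) study how to weight different models in a vote. In Theorem 3.3 all prompts have the same benchmark performance, and the loss comes from how they spread their wrong answers. For binary juries, heterogeneity at a fixed mean competence can even help (Kanazawa, 1998).

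Two statistical problems are close to ours. Aliakbarpour and Silwal (2019) test properties of many sources that agree in direction, with about one sample per source, and find no loss of order relative to a single source. Zhang, Razaviyayn and Tse (2018) prove minimax optimality of the sign test for heterogeneous Gaussian pairs. Our counts are sparse, so the scale of each source is partly hidden, and this causes the cube-root price. Hiding precise sources among noisy ones is also the idea behind lower bounds for entangled Gaussian mean estimation (Chierichetti et al., 2014).

The square root is a classical variance-stabilizing transformation (Bartlett, 1936), and sums of square roots appear as a collective decision rule in quadratic funding (Buterin et al., 2019). Our contribution is the minimax analysis of this score for finding a common mode.

## 7 Conclusion

Dispersion and exact fidelity do not prevent diversity from slowing down voting, even when every prompt favors the correct answer. For $\gamma$-faithful pools and small target error, we determined the worst-case cost for majority voting and for the best rule, and showed that square-root voting attains the latter.

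These are worst-case results with unoptimized constants. We have run no experiments, and we do not claim that square-root voting beats majority voting on every pool. The lower bounds extend to any larger class of pools, but the upper bounds need every prompt to be faithful. Selectors that read prompt text, reasoning traces or token probabilities are outside the model.

## References

- R. Ai, Y. Pan, D. Simchi-Levi, M. Tambe, H. Xu (2025). Beyond majority voting: LLM aggregation by leveraging higher-order information. arXiv:2510.01499.
- M. Aliakbarpour, S. Silwal (2019). Testing properties of multiple distributions with few samples. arXiv:1911.07324.
- M. S. Bartlett (1936). The square root transformation in analysis of variance. *Suppl. J. Royal Statistical Society* 3.
- J. Bretagnolle, C. Huber (1979). Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47.
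- V. Buterin, Z. Hitzig, E. G. Weyl (2019). A flexible design for funding public goods. *Management Science* 65.
- F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi (2014). Learning entangled single-sample Gaussians. *SODA*.
- A. Feng, M. Alonso, A. Odonnat, V. Feofanov, I. Redko (2026). Optimal self-consistency for efficient reasoning with large language models. *ICML*. arXiv:2511.12309.
- B. Huang et al. (2025). Sample complexity and representation ability of test-time scaling paradigms. arXiv:2506.05295.
- K. Joag-Dev, F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics* 11.
- S. Kanazawa (1998). A brief note on a further refinement of the Condorcet Jury Theorem for heterogeneous groups. *Mathematical Social Sciences* 35.
- N. Nitarach (2026). Model capability dominates: Inference-time optimization lessons from AIMO 3. arXiv:2603.27844.
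- T. Wang, Y. Chen, Z. Liu, J. Light, W. Liu, H. Chen, X. Zhang, W. Cheng (2025). On the effect of sampling diversity in scaling LLM inference. arXiv:2502.11027. *UAI* 2026.
- X. Wang et al. (2023). Self-consistency improves chain of thought reasoning in language models. *ICLR*.
- G. Yu et al. (2026). Diversity combining for multi-path LLM reasoning. arXiv:2609.38829.
- M. J. Zhang, M. Razaviyayn, D. Tse (2018). Minimax optimality of sign test for paired heterogeneous data. arXiv:1801.04005.
- Z. Zhang, A. A. Amini (2026). Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363.

## A Theoretical Details

### A.1 Preliminaries and Notation

Write $g=\sqrt\gamma$. We use two published facts.

**(F1)** (Bretagnolle and Huber, 1979.) For laws $\mathbb P,\mathbb P'$ and any event $A$,
$$
\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.
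$$
Hence, if $y^*=1$ under $\mathbb P$ and $y^*=2$ under $\mathbb P'$, the average of a rule's two errors is at least $\frac14e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. If both laws arise by first drawing a faithful pool at random, then some fixed faithful pool has at least this error.

**(F2)** (Joag-Dev and Proschan, 1983.) Multinomial counts are negatively associated. In particular, $\mathbb E\prod_if_i(X_i)\le\prod_i\mathbb Ef_i(X_i)$ for distinct coordinates $X_i$ and positive functions $f_i$ that are all nondecreasing or all nonincreasing.

**Test prompts.** Let $b_*=(\sqrt{2-\gamma}-g)/2$, the positive solution of $b^2+(b+g)^2=1$. Since $5\gamma\le1$, we have $b_*\ge g$, and therefore $1/5\le b_*^2\le1/2$.

For $b=b_*$, and for $K^{-1/2}\le b\le b_*$, define
$$
\pi_b(1)=(b+g)^2,\qquad \pi_b(2)=b^2,
$$
and spread the remaining mass uniformly over $\{3,\dots,K\}$. If $b=b_*$, no mass remains. Otherwise each of these answers receives at most $(1-2/K)/(K-2)=1/K\le b^2$. So $\pi_b$ has margin $\gamma$ when $y^*=1$. A prime on a distribution denotes the exchange of answers 1 and 2.

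Put $h(b)=\pi_b(1)+\pi_b(2)$ and $d(b)=\pi_b(1)-\pi_b(2)$. Both increase with $b$, and for $b\ge g$,
$$
h(b)\le5b^2,\qquad 2bg\le d(b)\le3bg. \tag{1}
$$
Any $p$ with $p(1)\ge p(2)>0$ satisfies
$$
\mathrm{KL}(p\|p')=(p(1)-p(2))\log\frac{p(1)}{p(2)}\le\frac{(p(1)-p(2))^2}{p(2)}. \tag{2}
$$
In particular,
$$
\mathrm{KL}(\pi_b\|\pi_b')\le9\gamma\qquad\text{for }b\ge g. \tag{3}
$$

### A.2 Margin of a Mixture

*Proof of Theorem 4.1.* Fix $y\ne y^*$, and put $P=\bar p(y^*)$ and $Q=\bar p(y)$. Let $x_i=\sqrt{p_i(y^*)}$, with average $\bar x$. Faithfulness gives $p_i(y^*)-p_i(y)\ge gx_i$. Hence
$$
\sqrt P-\sqrt Q=\frac{P-Q}{\sqrt P+\sqrt Q}\ge\frac{g\bar x}{2\sqrt P}.
$$
We have $\bar x^2\ge m^{-2}\sum_ix_i^2=P/m$ and $\bar x^2\ge\min_ix_i^2=P/G$. Since $\kappa^{-1/2}\le x_i\le1$, we also have $\bar x\ge\kappa^{-1/2}$ and $\bar x\ge P$, so $\bar x^2\ge P/\sqrt\kappa$. This proves the first claim.

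For the second claim, let $t_i=\sqrt{p_i(y)}$ and $\theta=1+2g/b_*$. From $t_i^2+(t_i+g)^2\le1$ we get $t_i\le b_*$. Therefore
$$
p_i(y^*)\ge(t_i+g)^2\ge\gamma+\theta t_i^2 ,
$$
and averaging gives $P\ge\gamma+\theta Q$. By Cauchy–Schwarz,
$$
\sqrt Q+g\sqrt{1-1/\theta}=\sqrt{\theta Q}\sqrt{1/\theta}+\sqrt\gamma\sqrt{1-1/\theta}\le\sqrt{\theta Q+\gamma}\le\sqrt P .
$$
Thus
$$
\operatorname{mar}(\bar p)\ge\gamma\Big(1-\frac1\theta\Big)=\frac{2g^3}{b_*+2g}=\frac{4\gamma^{3/2}}{\sqrt{2-\gamma}+3\sqrt\gamma}.
$$

To approach this value, let a rational fraction $w$ of the prompts be $\pi_{b_*}$ and the rest be $\pi_{1/\sqrt K}$. Let $K\to\infty$ and $w\to g/(2b_*+4g)$. Then
$$
\bar p(2)\to\frac{\gamma}{\theta(\theta-1)},\qquad \bar p(1)\to\frac{\gamma\theta}{\theta-1},
$$
so $(\sqrt{\bar p(1)}-\sqrt{\bar p(2)})^2\to\gamma(1-1/\theta)$. ∎

### A.3 Pooled Rules and the Separating Benchmark

*Proof of Proposition 4.2.* **Upper bound.** Let $P=\bar p(y^*)$, $\gamma_0=\gamma/(4\rho)$ and $Q_0=(\sqrt P-\sqrt{\gamma_0})^2$. Since $\gamma_0\le P/4$, we have $Q_0\ge P/4\ge1/(4\kappa)$. By Theorem 4.1, each wrong answer has mass at most $Q_0$.

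Start with the wrong answers as singleton groups. Merge two groups whenever their total mass is at most $Q_0$. When this stops, at most one group has mass at most $Q_0/2$. There are then at most $1+2/Q_0\le9\kappa$ groups.

An error requires the count $B$ of some group to reach the count $A$ of $y^*$. For a group of mass $Q>0$, take $z=\sqrt{P/Q}>1$. Then
$$
\mathbb P(B\ge A)\le\mathbb Ez^{B-A}=\big(1-(\sqrt P-\sqrt Q)^2\big)^N\le e^{-N\gamma_0}.
$$
For $Q=0$ the probability is $(1-P)^N\le e^{-N\gamma_0}$. A union bound gives the claim.

**Lower bound.** If $\kappa<5$, let every prompt be $\pi_{b_*}$. Then (3) and (F1) suffice, because $9\le190/\rho$.

If $\kappa\ge5$, put $b_0=\kappa^{-1/2}$, so that $\max\{g,K^{-1/2}\}=b_0\le b_*$. Let $\lceil mb_0\rceil$ prompts be $\pi_{b_*}$ and the rest be $\pi_{b_0}$. The fraction $w$ of the first kind satisfies $b_0\le w\le b_0+1/m\le2/\rho$. By (1),
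$$
\bar p(1)-\bar p(2)\le3g(wb_*+b_0)\le3gw(b_*+1),\qquad \bar p(2)\ge wb_*^2 .
$$
By (2),
$$
\mathrm{KL}(\bar p\|\bar p')\le9(1+\sqrt5)^2\gamma w\le95\gamma w. \tag{4}
$$
A pooled rule sees $N$ i.i.d. draws from $\bar p$ or from $\bar p'$, so (F1) completes the proof. ∎

*Proof of Theorem 3.3.* Take $K=4m^2$ and $\gamma=1/K$, so that $\kappa=4m^2$ and $\rho=m$. The benchmark is uniform on the questions $(j,a)\in\{1,\dots,m\}\times\{1,2\}$, where $a$ is the correct answer. On $(j,1)$, prompt $j$ is $\pi_{b_*}$ and all other prompts are $\pi_g$. Question $(j,2)$ uses the primed distributions.

**Hypotheses.** Each pool is $\gamma$-faithful. The benchmark is invariant under permutations of the prompts, so their curves coincide and $\epsilon=0$. The two per-attempt failure probabilities are $b_*^2\le1/2$ and $1-m^{-2}\ge3/4$. The dispersion on every question is therefore
$$
\frac2m\Big(1-\frac1m\Big)\log\frac{1-m^{-2}}{b_*^2}\ge\frac{\log(3/2)}m\ge\frac{0.4}m .
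$$

**Best-of-$N$.** The error of a single prompt lies between $\frac12(1-m^{-2})^N$ and $(1-m^{-2})^N$. The diversified error is $(1-\bar p(y^*))^N$, where $\frac1{2m}\le\bar p(y^*)\le\frac3{2m}\le\frac34$. These give the budgets $\Theta(m^2L)$ and $\Theta(mL)$.

**Voting.** Apply (F1) to each pair of questions $(j,1),(j,2)$. For a single prompt use (3), and for the mixture use (4), whose pool is the present one with $w=1/m$. Together with the upper bound in Proposition 4.2, applied to pools of size 1 and $m$, this gives
$$
\tfrac14e^{-9N\gamma}\le\mathrm{err}_{\rm single}\le9\kappa e^{-N\gamma/4},
\qquad
\tfrac14e^{-95N\gamma/m}\le\mathrm{err}_{\rm div}\le9\kappa e^{-N\gamma/(4m)}.
$$
The lower bounds hold for every pooled rule. For $\delta\le1/(8\kappa)$, both $\log(1/(4\delta))$ and $\log(9\kappa/\delta)$ are $\Theta(L)$. The budgets are therefore $\Theta(m^2L)$ and $\Theta(m^3L)$. ∎

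### A.4 Analysis of Square-Root Voting

**Lemma A.1.** *Let $X_\mu\sim\mathrm{Bin}(n,\mu/n)$ and $v(\mu)=\min\{1,2\mu\}$.*

*(a) For $0\le\nu\le\mu\le n$,*
$$
\mathbb E\sqrt{X_\mu}-\mathbb E\sqrt{X_\nu}\ge(\sqrt2-1)\sqrt{v(\mu)}\,(\sqrt\mu-\sqrt\nu).
$$

*(b) For every real $\lambda$,*
$$
\mathbb E\exp\big(\lambda(\sqrt{X_\mu}-\mathbb E\sqrt{X_\mu})\big)\le1+v(\mu)\,(e^{\lambda^2/2}-1).
$$

*Proof.* (a) Let $Y\sim\mathrm{Bin}(n-1,\mu/n)$. Using $\sqrt{Y+1}+\sqrt Y\le2\sqrt{Y+1/2}$ and then Jensen's inequality,
$$
\frac{d}{d\mu}\mathbb E\sqrt{X_\mu}=\mathbb E\big[\sqrt{Y+1}-\sqrt Y\big]\ge\frac1{2\sqrt{\mu+1/2}} .
$$
So the difference of means is at least $H(\sqrt\mu)-H(\sqrt\nu)$, where $H(s)=\sqrt{s^2+1/2}$. Since $H$ is convex, its average slope on $[\sqrt\nu,\sqrt\mu]$ is at least its average slope on $[0,\sqrt\mu]$. With $t=\sqrt{2\mu}$, the latter equals
$$
\frac{t}{\sqrt{t^2+1}+1}\ge(\sqrt2-1)\min\{1,t\}.
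$$

(b) Write $X=X_\mu$ and an independent copy $\tilde X$ as sums of $n$ Bernoulli variables. By Jensen's inequality and symmetry, the left side is at most $\mathbb E\cosh\big(\lambda(\sqrt X-\sqrt{\tilde X})\big)$.

Let $U$ be the number of positions at which the two Bernoulli sequences differ. Then $\mathbb P(U\ge1)\le v(\mu)$. If $U=0$, the hyperbolic cosine equals 1. Given $U\ge1$, the difference $X-\tilde X$ is a sum of $U$ independent fair signs, and
$$
\big|\sqrt X-\sqrt{\tilde X}\big|\le\frac{|X-\tilde X|}{\sqrt{X+\tilde X}}\le\frac{|X-\tilde X|}{\sqrt U}.
$$
The conditional expectation is therefore at most $\cosh(\lambda/\sqrt U)^U\le e^{\lambda^2/2}$. ∎

*Proof of Theorem 4.3.* Let $k=N/m$, which need not be an integer. The count $c_i(y)$ is binomial with mean $kp_i(y)$. Define
$$
u=\sqrt{k\gamma},\quad \sigma=\sqrt{\min\{1,2k\}},\quad v_{i,y}=v(kp_i(y)),\quad v_i=v_{i,y^*},\quad T=\sum_i\sqrt{v_i}.
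$$
Then $v_{i,y}\le v_i\le\sigma^2$, so $\sum_iv_i\le\sigma T$. Let $S_y=\sum_i\sqrt{c_i(y)}$ and $Z_y=S_y-\mathbb ES_y$.

**Step 1: the mean gap.** For $y\ne y^*$, Lemma A.1(a) gives $\mathbb ES_{y^*}-\mathbb ES_y\ge0.41\,uT$. An error therefore requires $|Z_y|\ge0.205\,uT$ for some $y$, possibly $y^*$.

**Step 2: exponential moments.** Set
$$
\lambda=\frac u{5\sigma},\qquad a=e^{\lambda^2/2}-1,\qquad J=0.0205\,\frac{u^2T}\sigma .
$$
By (F2) and Lemma A.1(b), applied with $\lambda$ and with $-\lambda$,
$$
\mathbb E\cosh(\lambda Z_y)\le\prod_i(1+av_{i,y}). \tag{5}
$$
We claim that $1+av_i\le e^{0.51\lambda^2v_i}$. This is immediate if $v_i=1$. If $v_i<1$, then $2u^2\le2kp_i(y^*)=v_i\le\sigma^2$. In that case $\lambda^2/2\le1/100$, so $a\le0.51\lambda^2$, and the claim follows. Consequently,
$$
\prod_i(1+av_i)\le e^{0.51\lambda^2\sigma T}\le e^J. \tag{6}
$$

**Step 3: summing over answers.** Let $D=\kappa\max\{1,2k\gamma\}$. For every $i$ we have $\sum_yv_{i,y}\le Dv_i$. Indeed, if $v_i<1$, the sum equals $2k=v_i/p_i(y^*)\le\kappa v_i$. If $v_i=1$, it is at most $\min\{K,2k\}\le D$.

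It follows that $\sum_y\prod_{i\in A}v_{i,y}\le D\prod_{i\in A}v_i$ for every nonempty set $A$ of prompts, by bounding all factors but one with $v_{i,y}\le v_i$. Expanding the product in (5) and using (6),
$$
\sum_y\big(\mathbb E\cosh(\lambda Z_y)-1\big)\le D(e^J-1).
$$
Since $\lambda\cdot0.205\,uT=2J$, Markov's inequality gives
$$
\mathrm{err}\le\frac{D(e^J-1)}{\cosh2J-1}\le\frac{2D}{e^J-1}.
$$
As $\mathrm{err}\le1$, we obtain $\mathrm{err}\cdot e^J\le2D+1\le3D$.

**Step 4: the exponent.** From $p_i(y^*)\ge1/\kappa$ we get $T\ge m\sqrt{\min\{1,2k/\kappa\}}$. Hence
$$
\frac{u^2T}\sigma\ge N\gamma\min\Big\{1,\sqrt{\max\{1,2k\}/\kappa}\Big\}\ge I_N,
$$
and $J\ge I_N/50$. If $2k\gamma>1$, then $k/\kappa\ge k\gamma>1/2$, so $I_N\ge N\gamma/\sqrt2$ and $2k\gamma\le3I_N$. Thus $D\le\kappa(1+3I_N)$ in all cases, which proves the bound.

If each prompt is used exactly $k$ times, then $c_i(y)\sim\mathrm{Bin}(k,p_i(y))$, independently across $i$. Independence replaces (F2), and the rest is unchanged. ∎

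### A.5 Lower Bounds for All Rules

**A random prompt.** Fix a real $r\ge1$ with $\kappa\ge30r$. Put
$$
b_0=\kappa^{-1/2},\qquad b_1=(30r)^{-1/2},
$$
so that $\max\{g,K^{-1/2}\}=b_0\le b_1\le b_*$. Write $h_s=h(b_s)$ and $d_s=d(b_s)$ for $s\in\{0,1\}$, and let $w=d_0/d_1\le1$. By (1),
$$
h_0\le h_1\le\frac1{6r},\qquad wh_1+h_0\le\frac{3b_0}{2b_1}\cdot5b_1^2+5b_0^2\le12.5\,b_0b_1. \tag{7}
$$

A *random prompt* is $\pi_{b_1}$ with probability $w$ and $\pi_{b_0}$ otherwise. Let $M$ be the law of a string of $\ell$ answers from one random prompt. Let $M'$ be the same law with answers 1 and 2 exchanged. Call an answer in $\{1,2\}$ a *hit*, and let $\mathcal E_t$ be the set of strings whose first hit is at position $t$.

**Lemma A.2.** *The laws $M$ and $M'$ agree on strings without hits. For $1\le t\le\ell$,*
$$
\Lambda_t:=\sum_{x\in\mathcal E_t}M(x)\log\frac{M(x)}{M'(x)}\ \le\ 550\,e^{\ell/r}\,\gamma\sqrt{r/\kappa}.
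$$

*Proof.* Let $x$ contain $n$ hits, and put $z_s=(1-h_s)/(K-2)$. Both $M(x)$ and $M'(x)$ have the form
$$
wA_1z_1^{\ell-n}+(1-w)A_0z_0^{\ell-n},\qquad b_s^{2n}\le A_s\le(b_s+g)^{2n}.
$$
They agree when $n=0$. For $n\ge1$, the interval containing $A_s$ has length
$$
F_s=d_s\sum_{j=0}^{n-1}(b_s+g)^{2j}\,b_s^{2(n-1-j)} .
$$
Since $b_0\le b_1$ and $d_0=wd_1$, we have $F_0\le wF_1$. Also $z_0^{\ell-n}\le Rz_1^{\ell-n}$, where $R=(1-h_1)^{-\ell}\ge1$. Therefore
$$
|M(x)-M'(x)|\le2RwF_1z_1^{\ell-n},\qquad \min\{M(x),M'(x)\}\ge wb_1^{2n}z_1^{\ell-n}.
$$
By Bernoulli's inequality, the ratio of the larger probability to the smaller is at most
$$
1+2R\big((1+g/b_1)^{2n}-1\big)\le(1+g/b_1)^{4Rn}.
$$
Hence
$$
\Big|\log\frac{M(x)}{M'(x)}\Big|\le\frac{4Rng}{b_1}. \tag{8}
$$

The set $\mathcal E_t$ is invariant under exchanging answers 1 and 2. Using this symmetry, the inequality $|\alpha-\beta|\le\frac{\alpha+\beta}2|\log(\alpha/\beta)|$, and (8),
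$$
\Lambda_t=\frac12\sum_{\mathcal E_t}(M-M')\log\frac M{M'}\le\frac12\sum_{\mathcal E_t}M\log^2\frac M{M'}\le\frac{8R^2\gamma}{b_1^2}\,\mathbb E_M\big[n^2\mathbf 1_{\mathcal E_t}\big].
$$
Given $\mathcal E_t$ and the type of the prompt, $n-1$ is binomial with mean at most $\ell h_1$. The conditional mean of $n^2$ is thus at most $1+3\ell h_1+(\ell h_1)^2\le e^{3\ell h_1}$. Moreover, $M(\mathcal E_t)\le wh_1+h_0$, and $R^2\le e^{3\ell h_1}$ because $h_1\le1/6$. By (7),
$$
\Lambda_t\le100\,e^{\ell/r}\gamma\,b_0/b_1=100\sqrt{30}\,e^{\ell/r}\gamma\sqrt{r/\kappa},
$$
and $100\sqrt{30}<550$. ∎

*Proof of Theorem 4.4.* Let $r=\max\{1,N/m\}$. If $\kappa<30r$, let every prompt be $\pi_{b_*}$. By (3), the divergence between this experiment and the primed one is at most $9N\gamma\le50I_N$, and (F1) applies.

Otherwise, let $\mathbb P$ be the law of the data when the pool consists of $m$ independent random prompts, and let $\mathbb P'$ be its primed version. Every realization of either pool is $\gamma$-faithful.

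The sequence $(\xi_t)$ has the same law under $\mathbb P$ and $\mathbb P'$. Given this sequence, the answer strings of different prompts are independent. Let $\ell_i\sim\mathrm{Bin}(N,1/m)$ be their lengths. Summing Lemma A.2 over $t\le\ell_i$ and over $i$,
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le550\,\gamma\sqrt{r/\kappa}\,\sum_i\mathbb E\big[\ell_ie^{\ell_i/r}\big].
$$
Since $N/m\le r$ and $r(e^{1/r}-1)\le e-1$,
$$
\sum_i\mathbb E\big[\ell_ie^{\ell_i/r}\big]=Ne^{1/r}\Big(1+\frac{e^{1/r}-1}m\Big)^{N-1}\le Ne^e\le16N.
$$
The divergence is therefore at most $8800\,I_N$, and (F1) completes the proof. ∎

*Proof of Theorem 5.1.* Let $\tau\le mk$ be the number of attempts. If $\kappa<30k$, let every prompt be $\pi_{b_*}$. The chain rule and (3) bound the divergence between the two transcripts by $9\gamma\,\mathbb E\tau$. By (F1) this is at least $\log(1/(4\delta))$, which suffices because $9\sqrt{30}<1800$.

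Otherwise, take independent random prompts with $r=\ell=k$, and draw all $k$ answers of each prompt in advance. Whenever a prompt gives its first hit, add its entire string to the transcript. The procedure's output is determined by this enlarged transcript and its internal randomness.

Consider the conditional divergence contributed by one attempt. It is zero if the chosen prompt has already given a hit, since the answer is then in the transcript.

Suppose instead that the prompt has given $t-1$ answers, none of them a hit. Given the transcript, its string has law $M$ or $M'$ conditioned on this prefix. All prefixes of a given length without hits have the same probability, and that probability is the same under $M$ and $M'$. So a further non-hit contributes nothing. By symmetry among the answers $3,\dots,K$, the conditional divergence equals
$$
\frac{\Lambda_t}{M(\text{no hit in the first }t-1\text{ positions})}\le\frac{\Lambda_t}{1-kh_1}\le\frac65\cdot550\,e\,\gamma\sqrt{k/\kappa}\le1800\,\gamma\sqrt{k/\kappa}.
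$$
The chain rule and (F1) give $\log(1/(4\delta))\le1800\,\gamma\sqrt{k/\kappa}\;\mathbb E\tau$. The expectation includes the random pool, so some fixed faithful pool satisfies the claimed bound. ∎

### A.6 Proof of the Main Theorem

*Proof of Theorem 3.4.* Since $\kappa\ge2$, we have $\delta\le1/16$, and so $\log(1/(4\delta))\ge L/2$.

By Proposition 4.2, every pooled rule needs $N\ge\rho L/(380\gamma)$. Conversely, $N\ge12\rho L/\gamma$ gives majority voting an error of at most $9\kappa\delta^3\le\delta$. This proves the claims about $N_{\rm maj}$ and pooled rules.

By Theorem 4.4, every rule needs $I_N\ge L/18000$. By Theorem 4.3, square-root voting has error at most $900\kappa e^{-I_N/100}$, which is at most $\delta$ once $I_N\ge500L$.

It remains to solve $I_N\ge\alpha L$ for a constant $\alpha>0$. Put $x=N\gamma/(\alpha L)$. The inequality holds exactly when $x\ge1$ and $x^2\max\{1,N/m\}\ge\kappa$. The second condition means that $x\ge\sqrt\kappa$ or $x^3\ge m\kappa\gamma/(\alpha L)$. Hence $I_N\ge\alpha L$ if and only if
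$$
N\ge\frac{\alpha L}\gamma\,\min\Big\{\sqrt\kappa,\ \max\Big\{1,\Big(\frac{m\kappa\gamma}{\alpha L}\Big)^{1/3}\Big\}\Big\}.
$$
Taking $\alpha=1/18000$ and $\alpha=500$ gives the stated order of $N_{\rm opt}$ and shows that square-root voting attains it. ∎
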